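# On the Metric Identifiability of Quantized Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the density of $d$ latent factors jumps along an axis-aligned grid, the cell containing each point can be recovered from an unknown diffeomorphic mixture. Such a grid orders its thresholds but says nothing about the distances between them. We ask what changes when the grid has more than $d$ directions, as a hexagonal grid does. We show that a factor is identified up to scale and shift, with an error of the order of the mesh, exactly when it is a linear combination of the other factors. If each factor has about $n$ random thresholds, these are located far more finely than they are spaced. The worst error over all solutions is $n^{-r+o(1)}$, where $r+1$ is the size of the largest minimal linear relation involving the factor. For an axis-aligned grid with one generic oblique family added, we determine this error up to powers of $\log n$: it is $n^{-d}\exp\sqrt{2\log d\,\log n}$.

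## 1 Introduction

A representation learned without labels is easier to interpret when the data determine it. For nonlinear models they usually do not: even independent factors can be remixed without changing the observed distribution (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Most positive results therefore restrict the mixing map or add supervision. Related work is discussed in Appendix A.

Barin-Pacela et al. (2024) found a route that needs neither. Discontinuities of a density survive every diffeomorphism. If they form an axis-aligned grid, an encoder that straightens this grid recovers the quantized factors. The guarantee is ordinal. However fine the grid is, any axis can be stretched by an arbitrary increasing diffeomorphism.

Among their motivations, these authors cite the hexagonal codes observed in neuroscience (Constantinescu et al., 2016), although their theory concerns rectangular grids. A hexagonal pattern has three directions in two dimensions. *What does the extra direction identify?* We show that it identifies the spacing of the thresholds, still with no restriction on the diffeomorphism.

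This paper makes three contributions.

- For grids with any set of directions, we characterize the factors that are recovered up to an affine map as the mesh shrinks.
- For random thresholds, we find the error exponent of each factor. It is governed by the *largest* minimal linear relation containing that factor.
- For $d+1$ directions in general position, we prove upper and lower bounds that match up to logarithmic factors.

## 2 From quantized identifiability to metric identifiability

### 2.1 Setup

Let $d\ge2$, and let $Z$ have density $p_Z$ on a bounded, connected, open set $\mathcal S\subset\mathbb R^d$. We observe the law of $X=f(Z)$, where $f$ is an unknown diffeomorphism onto a manifold $\mathcal X$. An *encoder* is a diffeomorphism $g$ from $\mathcal X$ onto an open set $\mathcal S'\subset\mathbb R^d$. Write $Z'=g(X)$ and $h=g\circ f$. Diffeomorphisms need only be $C^1$.

A discontinuity is *non-removable* if every version of the density has it. We use the preservation theorem of Barin-Pacela et al. (2024): $p_Z$ has a non-removable discontinuity at $z\in\mathcal S$ if and only if $p_{Z'}$ has one at $h(z)$. It holds because $|\det Dh|$ is continuous and positive.

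### 2.2 Grids with extra directions

The *factors* are $\ell_1(Z),\dots,\ell_m(Z)$. Here the $\ell_i$ are nonzero, pairwise non-proportional linear forms, with $\ell_i(z)=z_i$ for $i\le d$. Factor $i$ has a finite set of thresholds $A_i\subset\ell_i(\mathcal S)$. Its *separators* and the *grid* are
$$\Gamma(i,a)=\{z\in\mathcal S:\ell_i(z)=a\},\qquad G_i=\bigcup_{a\in A_i}\Gamma(i,a),\qquad G=\bigcup_iG_i .$$
The *mesh* $\eta$ is the greatest length of an interval in any of the sets $\ell_i(\mathcal S)\setminus A_i$.

We assume that $G$ is the set of non-removable discontinuities of $p_Z$ in $\mathcal S$. For instance, $p_Z$ may be constant on cells, with different values on adjacent cells. The axis-aligned grid is the case $m=d$.

### 2.3 Admissible encoders and their errors

**Definition.** An encoder is *admissible* if the non-removable discontinuities of $p_{Z'}$ in $\mathcal S'$ are covered by finitely many hyperplanes with at most $m$ distinct normal directions.

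The encoder $f^{-1}$ is admissible. The learner needs to know $m$, but not the directions, the thresholds or the support.

Let $\ell'_1,\dots,\ell'_m$ be linear forms defining the learned directions. Theorem 1 matches them uniquely with the true directions, and we always use that numbering. The recovered factors are $y_i=\ell'_i\circ h$. Fix a compact set $K\subset\mathcal S$ with nonempty interior, and put
$$\mathrm{Err}_i(g)=\inf_L\sup_{K}|L\circ y_i-\ell_i|,\qquad \mathrm{err}_i(g)=\inf_L\sup_{K\cap G_i}|L\circ y_i-\ell_i|,$$
where $L:\mathbb R\to\mathbb R$ is affine. The first quantity is the error on all values of the factor. The second is the error on its thresholds.

## 3 What to assume on the directions of the grid

A *circuit* is a minimal set $\mathcal C$ of indices whose forms are linearly dependent. It has at least three elements. It carries a relation $\sum_{j\in\mathcal C}\gamma_j\ell_j=0$, unique up to scale, which we normalize so that $\min_j|\gamma_j|=1$.

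**Definition.** The *redundancy* $r_i$ of factor $i$ is the largest value of $|\mathcal C|-1$ over circuits containing $i$. If no circuit contains $i$, then $r_i=0$.

Thus $r_i>0$ exactly when $\ell_i$ is a linear combination of the other forms.

To see why circuits matter, consider the lines $z_1=a$, $z_2=b$ and $z_1+z_2=c$. They bound a triangle, which points one way or the other according to the sign of $a+b-c$. An encoder that straightens the grid cannot flip some of these triangles and leave the others. Each triangle therefore imposes a linear inequality on the learned thresholds. A circuit of size $r+1$ supplies about $n^r$ inequalities per threshold, which suggests an error near $n^{-r}$. The difficulty is that many thresholds can move together. Such collective motions turn out to exceed $n^{-r}$ by more than any power of $\log n$.

## 4 Overview of the main metric identifiability result

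In the *random model*, the $A_i$ are independent Poisson processes on $\ell_i(\mathcal S)$ with intensities $\theta_in$, for fixed $\theta_i>0$. "With high probability" (w.h.p.) refers to the thresholds, as $n\to\infty$. For $r\ge2$, set
$$\omega_r(n)=n^{-r}\exp\sqrt{2\log r\,\log n}.$$

> **Assumptions**
> - The mixing map is a diffeomorphism.
> - The non-removable discontinuities of $p_Z$ form a grid with $m$ directions.
> - The encoder is admissible.

> **Metric identifiability**
> - If $r_i=0$, the worst error for factor $i$ does not shrink with the mesh.
> - If $r_i>0$, factor $i$ is recovered up to scale and shift with error $O(\eta)$.
> - In the random model, the worst error on its thresholds is $n^{-r_i+o(1)}$.
> - For $d+1$ directions in general position, that error is $\omega_d(n)$ up to powers of $\log n$.

The formal statements are Theorems 4 and 5. They rest on a sign recovery theorem and a rigidity theorem, which we present first. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal S$, $K$, the $\ell_i$ and the $\theta_i$. They do not depend on $f$, $g$ or $p_Z$.

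## 5 Main theorems

### 5.1 Sign recovery theorem

Fix a connected compact set $K^+$ with $K\subset K^+\subset\mathcal S$. Take open balls $U_\zeta\subset\mathcal S$ of a common radius, centered at the points $\zeta\in K^+$. Choose $\kappa>0$ such that, whenever $(\ell_j)_{j\in I}$ is a basis,
$$\{z:|\ell_j(z-\zeta)|\le\kappa\text{ for all }j\in I\}\subset U_\zeta .$$
Let $A_i^\zeta=\{a\in A_i:|a-\ell_i(\zeta)|<\kappa\}$.

**Theorem 1 (Sign recovery).** *Let $\eta<\kappa/2$ and let $g$ be admissible. The learned directions can be numbered in exactly one way so that the following hold for every $\zeta\in K^+$.*

*(a) For $a\in A_i^\zeta$, the function $y_i$ has a constant value $\phi_i^\zeta(a)$ on $\Gamma(i,a)\cap U_\zeta$.*

*(b) For each circuit $\mathcal C$ there are nonzero numbers $\gamma'_j$ and a number $b$ such that, for all choices of $a_j\in A_j^\zeta$,*
$$\operatorname{sign}\Big(\sum_{j\in\mathcal C}\gamma'_j\phi_j^\zeta(a_j)-b\Big)=\operatorname{sign}\sum_{j\in\mathcal C}\gamma_ja_j .$$

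*(c) Suppose $|\ell_j(z-\zeta)|<\kappa/2$ for all $j$, and let $a^-\le\ell_i(z)<a^+$ be consecutive thresholds. Then $y_i(z)$ lies between $\phi_i^\zeta(a^-)$ and $\phi_i^\zeta(a^+)$.*

**Proof:** Appendix B.

### 5.2 Rigidity theorem

Let $r\ge2$ and $J=(-1,1)$, and let $T_0,\dots,T_r\subset J$ be finite. Functions $\phi_i:T_i\to\mathbb R$ form a *consistent relabeling* if
$$\operatorname{sign}\sum_i\phi_i(x_i)=\operatorname{sign}\sum_ix_i\qquad\text{for all }x\in T_0\times\dots\times T_r .$$
The relabeling is *$\delta$-affine* if there are $\lambda\ne0$ and $\beta_i$ with $|\phi_i(x)-\lambda x-\beta_i|\le|\lambda|\delta$ for all $i$ and $x\in T_i$.

**Theorem 2 (Rigidity).**

*(a) If the $T_i$ have mesh at most $\eta$ in $J$, and $\eta$ is small enough in terms of $r$, every consistent relabeling is $C_r\eta$-affine.*

*(b) If the $T_i$ are independent Poisson processes with intensities proportional to $n$, then w.h.p. every consistent relabeling is $\omega_r(n)(\log n)^{2r+1}$-affine.*

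**Principle of the proof.**

- **Step 1.** Averaging the inequalities with $\sum x_i\approx0$ gives a linear operator whose kernel consists of affine relabelings. Its spectral gap proves (a).
- **Step 2.** For random thresholds, the tuples with $|\sum x_i|\le n^{-r}\log^{2r}n$ already approximate this operator in norm.
- **Step 3.** This controls the mean squared error. A large error at one threshold forces errors nearly $1/r$ times as large at many others. After about $\sqrt{2\log_rn}$ generations there would be too many, which bounds the largest error.

Appendix C gives the full proof.

### 5.3 Metric identifiability theorems

Fix a circuit $\mathcal C\ni i$ and a center $\zeta$. For $j\in\mathcal C$, let
$$T_j=J\cap\{\gamma_j(a-\ell_j(\zeta))/\kappa:a\in A_j\}.$$
Give the point coming from $a$ the label $\gamma'_j\phi_j^\zeta(a)$, and subtract $b$ from the labels of one family. Since $\sum\gamma_j\ell_j(\zeta)=0$, Theorem 1(b) says that this relabeling is consistent. We call it the *relabeling at $\zeta$*.

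**Lemma 3 (Gluing).** *There is a finite set of centers, independent of the thresholds and of $g$, with the following property. If $\eta,\delta\le c$ and the relabeling at each center is $\delta$-affine, then some affine $L$ satisfies*
$$|L\circ y_i-\ell_i|\le C\delta\ \text{ on }K\cap G_i,\qquad |L\circ y_i-\ell_i|\le C(\delta+\eta)\ \text{ on }K .$$

*Proof.* Let $V_\zeta$ be an open ball around $\zeta$ on which $|\ell_j(z-\zeta)|<\kappa/(2|\gamma_i|)$ for all $j$. Choose finitely many of these balls covering $K^+$. At each center there is an invertible affine $L_\zeta$ with $|L_\zeta(\phi_i^\zeta(a))-a|\le\kappa\delta$ whenever $|a-\ell_i(\zeta)|<\kappa/|\gamma_i|$. By Theorem 1(a,c), it satisfies both bounds on $V_\zeta$.

For small $\eta$, each nonempty overlap $V_\zeta\cap V_{\zeta'}$ contains two points of $G_i$ whose $\ell_i$-values differ by at least a constant. Hence $L_{\zeta'}\circ L_\zeta^{-1}$ moves two bounded, well-separated points by $O(\delta)$. It is therefore within $O(\delta)$ of the identity on any fixed bounded interval. The overlap graph is connected, so any one of the $L_\zeta$ works on all the balls. ∎

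**Theorem 4 (Arbitrary thresholds).** *Let $\eta\le c$.*

*(a) If $r_i>0$, every admissible encoder has $\mathrm{Err}_i(g)\le C\eta$.*

*(b) If $r_i=0$, some admissible encoder has $\mathrm{err}_i(g)\ge c$.*

In particular, if all factors are redundant, an affine function of $Z'$ equals $Z$ up to $O(\eta)$ whenever $Z\in K$.

**Theorem 5 (Random thresholds).** *Let $r=r_i>0$. In the random model, the following hold w.h.p., simultaneously for all $f$ and all densities $p_Z$ with grid $G$.*

*(a) Every admissible encoder has $\mathrm{err}_i(g)\le C\,\omega_r(n)(\log n)^{2r+1}$.*

*(b) Some admissible encoder has $\mathrm{err}_i(g)\ge n^{-r}/\log n$.*

*(c) If $m=d+1$ and any $d$ of the forms are independent, some admissible encoder has $\mathrm{err}_i(g)\ge\omega_d(n)(\log n)^{-C}$.*

*Proof of Theorems 4 and 5.* Take a circuit of size $r_i+1$ containing $i$. At each center of Lemma 3, the sets $T_j$ have mesh $O(\eta)$. In the random model they are independent Poisson processes with intensities proportional to $n$, and $\eta=O(\log n/n)$ w.h.p. Theorem 2 and Lemma 3 give both upper bounds. The lower bounds are proved in Appendix D, with $h$ of class $C^\infty$. ∎

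An encoder is unconstrained inside the cells, which is why Theorem 5 concerns thresholds. Derivative bounds extend the same precision to every point.

**Corollary 6.** *Let $r=r_i>0$ and fix $M$. W.h.p., $\mathrm{Err}_i(g)\le n^{-r+o(1)}$ for every admissible $g$ such that $h$ is $C^r$, and $(Dh)^{-1}$ and the derivatives of $h$ of orders $1,\dots,r$ are bounded by $M$.*

*Proof.* Apply Theorem 2(b) and Lemma 3 on a compact neighborhood of $K$, obtaining $L$ with $\delta=n^{-r+o(1)}$. Normalize $\|\ell'_i\|=1$, so that $\|\nabla y_i\|\ge1/M$. Following this gradient inside a ball of $K$ shows that $y_i$ varies by at least $c/M$ on $K$. Since $L\circ y_i$ is bounded there, the slope of $L$ is $O(M)$.

Thus $L\circ y_i-\ell_i$ has bounded $r$-th derivatives. Given $z\in K$, take the line through $z$ normal to the separators of family $i$. On it, choose $r$ points of $G_i$ with $\ell_i$-values in $\ell_i(z)+[2j\eta,(2j+1)\eta]$, for $0\le j<r$. Lagrange interpolation at these points bounds the error at $z$ by $O_M(\delta+\eta^r)$. ∎

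## 6 Examples of grids with redundant factors

**Three directions in the plane.** Any such grid is linearly equivalent to one with the three hexagonal directions. Thresholds on the log-mass, log-radius and log-density of a spherical body would give one. With random thresholds, the worst error is $n^{-2}\exp\sqrt{2\log2\,\log n}$, up to logarithmic factors.

**Regular spacing can be worse.** Put the thresholds of $z_1$ and $z_2$ at $\mathbb Z/n$, and those of $z_1+z_2$ at $(\mathbb Z+\frac12)/n$. By Lemma 10, any single threshold can be moved by $1/(3n)$. So the order $\eta$ in Theorem 4 cannot be improved, even on the thresholds.

**Contrasts along a graph.** Let the factors be $z_1,\dots,z_d$, together with $z_u-z_v$ for each edge $uv$ of a graph. The circuits are the cycles of the graph obtained by joining a new vertex to all the others. Hence the redundancy of $z_u$ is the number of vertices of a longest path starting at $u$, or zero if $u$ is isolated. Pairwise contrasts give the full exponent $d$ exactly when a Hamiltonian path starts at $u$. In particular, computing the exponent is NP-hard.

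## 7 Conclusion and future work

A rectangular grid of discontinuities identifies the order of its thresholds. One generic oblique family also identifies their spacing, under the same unrestricted class of diffeomorphisms. For random thresholds, the error exponent grows with the dimension.

The results have limits. They concern the population distribution, they require many exactly parallel discontinuities, and the constants depend on $d$. For general directions we have determined the exponent but not the subpolynomial factor. Finding that factor, and adapting the training criterion of Barin-Pacela et al. (2025) to oblique families, remain open.

# Appendix

## A Related work

**Unsupervised identifiability.** Barin-Pacela et al. (2024, 2025) treat axis-aligned grids, and their guarantee is ordinal. Step 1 of Appendix B is a short form of their argument by continuity of tangent spaces. Recovery of continuous values is known for restricted maps: conformal ones (Buchholz et al., 2022), piecewise affine ones with Gaussian mixture priors (Kivva et al., 2022), and real analytic ones with a known kinked source density (Manring and Huang, 2026). Those results are exact. Ours are approximate, but allow every diffeomorphism and an unknown, dependent latent law.

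**Metric information from order.** It is classical that three *continuous* families of parallel lines fix an affine structure. This fact appears in web geometry (Blaschke and Bol, 1938) and additive conjoint measurement (Luce and Tukey, 1964). Narens (1974) studies approximation by finite structures. Theorem 2(a) is a quantitative form of this fact, in the spirit of Hyers (1941).

The closest rates we know concern ordinal embedding (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). On the line, its constraints resemble our case $r=2$. There Ellenberg and Jain (2019) prove an error $O(\eta\log(1/\eta))$, nearly optimal in the worst case, and report experiments suggesting $n^{-2}$ for random points. Theorem 5(b) adapts their argument of moving a single point. Our main additions are the upper bound far below the mesh, Theorem 5(a), and the matching collective motion, Theorem 5(c). The latter uses a standard tool for sparse random graphs, the counting of non-backtracking walks by cycle rank (see Bordenave, 2020).

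## B Proof of sign recovery (Theorem 1)

Fix $\zeta$. In this proof, separators are the nonempty convex sets $\Gamma(i,a)\cap U_\zeta$ with $a\in A_i^\zeta$. Every family has one. By the choice of $\kappa$, separators with linearly independent forms have a common point.

**Step 1: separators.** By the preservation theorem, $h(G)$ is covered by finitely many hyperplanes $H$ with at most $m$ directions. A separator $\Gamma$ is covered by the relatively closed sets $\Gamma\cap h^{-1}(H)$, so their relative interiors have dense union. On this union, the affine tangent hyperplane of $h(\Gamma)$ is one of the $H$. It varies continuously, so it is constant. Thus $h(\Gamma)$ lies in a single $H$.

**Step 2: directions.** Separators from different families meet transversally, so their images have different directions. There are $m$ families and at most $m$ directions, so each family receives exactly one. This proves (a), with a unique numbering. Sufficiently close centers share a piece of a separator from every family. The numbering is therefore locally constant in $\zeta$, hence constant on $K^+$.

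On a separator of family $j$, the differential $dy_j$ is a nonzero multiple of $\ell_j$. Evaluating at a common point of separators gives
$$(\ell_j)_{j\in I}\text{ independent}\ \Longrightarrow\ (\ell'_j)_{j\in I}\text{ independent}.\tag{1}$$

**Step 3: signs.** Choose $E$ disjoint from $\mathcal C$ such that $(\mathcal C\setminus\{j\})\cup E$ indexes a basis for one, hence every, $j\in\mathcal C$. Fix $a_l\in A_l^\zeta$ for $l\in E$. By (1), the $d+1$ learned forms indexed by $\mathcal C\cup E$ satisfy a relation $\sum\gamma'_l\ell'_l=0$ with $\gamma'_j\ne0$ for all $j\in\mathcal C$. Put $b=-\sum_{l\in E}\gamma'_l\phi_l^\zeta(a_l)$.

For $j\in\mathcal C$, the ratio of $\gamma'_jdy_j$ to $\gamma_j\ell_j$ has a constant sign $s(j,a)$ on the separator at $a$. Take any tuple $(a_l)_{l\in\mathcal C}$ and distinct $i,j\in\mathcal C$. The $d-1$ separators indexed by $(\mathcal C\cup E)\setminus\{i,j\}$ intersect in a segment. This segment meets $\Gamma(i,a_i)$ at a point $p$ and $\Gamma(j,a_j)$ at a point $q$.

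By (1), $h$ maps the segment into a line on which $\ell'_i$ is a coordinate. So along the segment, $y=\gamma'_iy_i$ is a function of $x=\gamma_i\ell_i$ with nonvanishing derivative. At $p$ this derivative has sign $s(i,a_i)$. Both $x+\gamma_j\ell_j$ and $y+\gamma'_jy_j$ are constant on the segment, so at $q$ it has sign $s(j,a_j)$. Hence all the signs $s(j,a)$ agree. After negating $\gamma'$ and $b$ if necessary, $y$ increases with $x$. Now (b) follows from
$$x(p)-x(q)=\sum_{l\in\mathcal C}\gamma_la_l,\qquad y(p)-y(q)=\sum_{l\in\mathcal C}\gamma'_l\phi_l^\zeta(a_l)-b .$$

**Step 4: cells.** Let $I\ni i$ index a basis. The point $z$ lies in a closed parallelepiped in $U_\zeta$ bounded by consecutive separators of the families in $I$. An extremum of $y_i$ on it is attained in the relative interior of a face, cut out by some families $I_0\subset I$. There $dy_i$ lies in the span of the $\ell_j$ with $j\in I_0$, which equals the span of the corresponding $dy_j$. By (1), $i\in I_0$. This proves (c). ∎

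## C Proof of rigidity (Theorem 2)

Constants here depend only on $r$ and the proportionality constants of the intensities.

### C.1 Step 1: a spectral gap

Define the convolution powers $k=\mathbf 1_J^{*(r-1)}$ and $\rho=\mathbf 1_J^{*r}$. Both are bounded, even, and nonincreasing on $[0,\infty)$. Moreover, $\rho$ is Lipschitz and $\rho\ge\rho(1)>0$ on $J$. For finite measures $\mu_0,\dots,\mu_r$ on $J$, define an operator on $\bigoplus_iL^2(\mu_i)$ by
$$(\mathcal L_\mu u)_i(x)=\rho(x)u_i(x)+\sum_{j\ne i}\int k(x+y)u_j(y)\,d\mu_j(y).$$
Write $\mathcal L$ when every $\mu_i$ is Lebesgue measure. Let $\mathcal N=\{(\lambda x+\beta_i)_i:\lambda\in\mathbb R,\ \sum\beta_i=0\}$.

**Lemma 7.** *There is $c>0$ such that, if $|\mu_i(I)-|I||\le c$ for all $i$ and all intervals $I\subset J$, then $\|\mathcal L_\mu u\|\ge c\|u\|$ for all $u\perp\mathcal N$.*

*Proof.* Otherwise there are measures $\mu^{(t)}$ whose interval discrepancies tend to zero, and unit vectors $u^{(t)}\perp\mathcal N$ with $\|\mathcal L_{\mu^{(t)}}u^{(t)}\|\to0$. By Cauchy–Schwarz, $|u_j^{(t)}|\mu_j^{(t)}$ gives each interval $I$ mass at most $(|I|+o(1))^{1/2}$. So along a subsequence, the distribution functions of $u_j^{(t)}\mu_j^{(t)}$ converge uniformly to continuous limits.

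The function $k$ is a mixture of indicators of intervals. Hence the integrals in $\mathcal L_{\mu^{(t)}}u^{(t)}$ converge uniformly in $x$ to continuous functions. Dividing by $\rho$, we find continuous $v_i$ on $\bar J$ with $\|u_i^{(t)}-v_i\|_{L^2(\mu_i^{(t)})}\to0$. In the limit, $\|v\|=1$, $v\perp\mathcal N$ and $\mathcal Lv=0$, all for Lebesgue measure.

On $P=\{x\in J^{r+1}:\sum x_i=0\}$, the measure $dx_1\cdots dx_r$ has marginal densities $\rho(x_i)$ and pair densities $k(x_i+x_j)$. Therefore
$$0=\langle v,\mathcal Lv\rangle=\int_P\Big(\sum_iv_i(x_i)\Big)^2 .$$
Applying $\partial_1\partial_2$ in the sense of distributions to $\sum v_i(x_i)=0$ gives $v_0''=0$ on $J$. By symmetry every $v_i$ is affine, and the same identity then gives $v\in\mathcal N$. This is a contradiction. ∎

**Proof of Theorem 2(a).** Extend $\phi_i$ to $J$ by using a nearest point of $T_i$. Write $\phi_i=\lambda x+\beta_i+u_i$, with $\sum\beta_i=0$ and $u\perp\mathcal N$ for Lebesgue measure. Let $\epsilon=(r+2)\eta$. If $x\in J^{r+1}$ and $\sum x_l=\pm\epsilon$, consistency gives $\pm\sum\phi_l(x_l)>0$, so $\pm\sum u_l(x_l)\ge-|\lambda|\epsilon$. Fix $x_i$ and integrate over this slice:
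$$\pm\Big[\rho(x_i\mp\epsilon)u_i(x_i)+\sum_{j\ne i}\int_Jk(x_i+y\mp\epsilon)u_j(y)\,dy\Big]\ge-C|\lambda|\epsilon .$$
Since $\rho$ is Lipschitz and $k$ has bounded variation, each bracket is within $C\epsilon\sup|u|$ of $(\mathcal Lu)_i(x_i)$. The definition of $\mathcal L$ and Lemma 7 now give
$$\sup|u|\le C\big(\sup|\mathcal Lu|+\|u\|\big)\le C\sup|\mathcal Lu|\le C\epsilon\big(|\lambda|+\sup|u|\big).$$
For small $\eta$, this yields $\sup|u|\le C|\lambda|\eta$. Finally $\lambda\ne0$, since otherwise $\sum\phi_l(x_l)$ would vanish identically. ∎

### C.2 Step 2: approximating the operator

Let $T_i$ have intensity $n_i$, and put $\mu_i=n_i^{-1}\sum_{x\in T_i}\delta_x$. W.h.p. $|T_i|\le Cn$ and Lemma 7 applies. Whenever we condition on some families below, we assume only the good events that concern those families.

**Lemma 8.** *Consider a fixed number of independent Poisson processes on bounded intervals, with intensities proportional to $n$. W.h.p., for any $p$ of them and any interval $I$, at most $C(1+n^p|I|)\log^pn$ tuples, with one point from each, have their sum in $I$.*

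*Proof.* We use induction on $p$; the case $p=0$ is trivial. It suffices to treat $O(n^p)$ fixed intervals of length $n^{-p}$. Given the first $p-1$ processes, the count is a Poisson sum $S$ with mean at most $C$ and terms at most $R=C\log^{p-1}n$. Then $\mathbb E\exp(S/R)\le C$, so $\Pr(S>(p+1)R\log n)\le Cn^{-p-1}$. Take a union bound. ∎

Fix a smooth probability density $\psi$ supported in $(0,1)$. For $\epsilon\ne0$ of either sign, let $\psi_\epsilon(t)=|\epsilon|^{-1}\psi(t/\epsilon)$. For $i\ne j$, define
$$k_{ij}^\epsilon(t)=\int\psi_\epsilon\Big(t+\sum_{l\ne i,j}x_l\Big)\prod_{l\ne i,j}d\mu_l(x_l),\qquad \rho_i^\epsilon(t)=\int k_{ij}^\epsilon(t+y)\,d\mu_j(y),$$
$$(E_{ij}^\epsilon v)(t)=\int(k_{ij}^\epsilon-k)(t+y)\,v(y)\,d\mu_j(y).$$
The function $\rho_i^\epsilon$ depends neither on the choice of $j$ nor on $T_i$.

**Lemma 9.** *Fix at most $\log n$ values of $\epsilon$, each with $\log^{2r}n\le D:=n^r|\epsilon|\le n$. W.h.p., uniformly over these values,*
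$$\sup_J|\rho_i^\epsilon-\rho|=o(1),\qquad \|E_{ij}^\epsilon\|^2_{L^2(\mu_j)\to L^2(\mu_i)}\le CD^{-1}\log^{2r-1}n .$$

*Proof.* Lemma 8 gives
$$\sup k_{ij}^\epsilon\le\frac{Cn\log^{r-1}n}{D},\qquad \sup_t\int\psi_\epsilon(t+y)\,d\mu_j(y)\le\frac{C\log n}{n|\epsilon|}.\tag{2}$$

*Fourier bound.* Let $\Delta=n^{-1/2}\log n$. By Bernstein's inequality on a net of polynomial size, w.h.p. $|\hat\mu_l(\xi)-\hat{\mathbf 1}_J(\xi)|\le\Delta$ for all $l$ and all $|\xi|\le n^{3r}$. The function $F=k_{ij}^\epsilon-k$ has Fourier transform
$$\hat F(\xi)=\hat\psi(\epsilon\xi)\prod_{l\ne i,j}\hat\mu_l(-\xi)-\hat{\mathbf 1}_J(\xi)^{r-1}.$$
For $|\xi|\le n^{3r}$, expand the product around $\hat{\mathbf 1}_J$. The term containing only errors is at most $\Delta^{r-1}|\hat\psi(\epsilon\xi)|$. The mixed terms are at most $C\Delta/(1+|\xi|)$. What remains is at most $|\hat\psi(\epsilon\xi)-1||\hat k(\xi)|\le C\min(|\epsilon|,|\xi|^{-1})$. For larger $|\xi|$, we have $|\hat F(\xi)|\le Cn^r/|\xi|$. Since $|\epsilon|\le1/n$, it follows that
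$$|\hat F(\xi)|\le\Delta^{r-1}|\hat\psi(\epsilon\xi)|+w(\xi),\qquad\|w\|_{L^2(\mathbb R)}\le C\Delta .\tag{3}$$

*First assertion.* Condition on the families other than $i,j$. Then $\rho_i^\epsilon(t)$ is a Poisson sum whose terms are at most $C\log^{-3}n$, by (2). Its mean differs from $\rho(t)$ by at most $\int|\hat F||\hat{\mathbf 1}_J|\le C\Delta\log n$. By Bernstein's inequality, a deviation of $(\log n)^{-1/2}$ from the mean has probability at most $2\exp(-c\log^2n)$. The function $\rho_i^\epsilon$ is $Cn^{2r}$-Lipschitz, so a net of polynomial size gives the uniform bound.

*Second assertion.* By Cauchy–Schwarz and (2), the function $\int\psi_\epsilon(\cdot+y)v(y)\,d\mu_j(y)$ has squared $L^2(\mathbb R)$ norm at most $C(n|\epsilon|)^{-1}\log n\,\|v\|^2$. Also $|\widehat{v\mu_j}|\le C\|v\|$. Plancherel's theorem and (3) give
$$\int_{\mathbb R}|E_{ij}^\epsilon v|^2\le C\Big(\frac{\Delta^{2r-2}\log n}{n|\epsilon|}+\Delta^2\Big)\|v\|^2\le\frac{C\log^{2r-1}n}{D}\|v\|^2 .\tag{4}$$
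It remains to replace Lebesgue measure by $\mu_i$. Condition on the other families and on $|T_i|$. On $L^2(\mu_j)$,
$$(E_{ij}^\epsilon)^*E_{ij}^\epsilon=\sum_{x\in T_i}n_i^{-1}F(x+\cdot)\otimes F(x+\cdot)$$
is a sum of independent positive semidefinite matrices of size $N\le Cn$. By (2) and the first assertion, each has norm at most $R=CD^{-1}\log^{r-1}n$. By (4), the mean of the sum has norm at most $M=CD^{-1}\log^{2r-1}n$.

Under these conditions, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) says that the norm of the sum exceeds any $t\ge8M$ with probability at most $N\exp(-t/R)$. Take $t=8M$, and note that $M/R\ge c\log^2n$. ∎

### C.3 Step 3: from the mean error to the largest error

**Proof of Theorem 2(b).** Let $s_*=\lceil\sqrt{2\log_rn}\rceil+2$, and let $\epsilon_s=r^sn^{-r}\log^{2r}n$ for $0\le s\le s_*$. Apply Lemma 9 to the values $\pm\epsilon_s$. It gives
$$\|E_{ij}^{\pm\epsilon_s}\|^2\le Cr^{-s}/\log n .\tag{5}$$
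The rest of the proof is deterministic. Write $\phi_i=\lambda x+\beta_i+u_i$, with $\sum\beta_i=0$ and $u\perp\mathcal N$ in $\bigoplus L^2(\mu_i)$. By consistency,
$$0<\pm\sum x_l<\epsilon\ \Longrightarrow\ \pm\sum u_l(x_l)\ge-|\lambda|\epsilon .\tag{6}$$
Integrate (6), with $\epsilon=\epsilon_0$, against $\psi_{\pm\epsilon_0}(\sum x_l)\prod_{l\ne i}d\mu_l$. On $T_i$ we obtain
$$\pm\Big[(\mathcal L_\mu u)_i+(\rho_i^{\pm\epsilon_0}-\rho)u_i+\sum_{j\ne i}E_{ij}^{\pm\epsilon_0}u_j\Big]\ge-C|\lambda|\epsilon_0 .$$
The two signs together give $\|\mathcal L_\mu u\|\le C|\lambda|\epsilon_0+o(1)\|u\|$. By Lemma 7, $\|u\|\le C|\lambda|\epsilon_0$. As before $\lambda\ne0$, and we rescale so that $|\lambda|=1$.

Let $W_i(t)=\{x\in T_i:|u_i(x)|>t\}$ and $\nu(t)=\sum_i\mu_i(W_i(t))$. For a large constant $C_0$ and $t_0=C_0\epsilon_0$, Chebyshev's inequality gives
$$\nu(t_0)\le\min\{1,\ \rho(1)/(4\sup k)\}.$$
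Define $t_{s+1}=rt_s+\epsilon_s$, so that $t_s=r^s(C_0+s/r)\epsilon_0$.

Take $x_i\in W_i(t_{s+1})$, and choose the sign $\pm$ opposite to that of $u_i(x_i)$. By (6), every tuple through $x_i$ with $0<\pm\sum x_l<\epsilon_s$ has $x_j\in W_j(t_s)$ for some $j\ne i$. Hence
$$\sum_{j\ne i}\int_{W_j(t_s)}k_{ij}^{\pm\epsilon_s}(x_i+y)\,d\mu_j(y)\ge\rho_i^{\pm\epsilon_s}(x_i)\ge\rho(1)/2 .$$
The same sum with kernel $k$ is at most $\rho(1)/4$. Therefore
$$\sum_{j\ne i}\big|E_{ij}^{\pm\epsilon_s}\mathbf 1_{W_j(t_s)}(x_i)\big|\ge\rho(1)/4 .$$
By Chebyshev's inequality and (5), $\nu(t_{s+1})\le r^{-s}\nu(t_s)$ for large $n$. Consequently $\nu(t_{s_*})\le r^{-s_*(s_*-1)/2}=o(1/n)$. This is less than the mass of one point, so
$$\max|u|\le t_{s_*}\le\omega_r(n)(\log n)^{2r+1}.\qquad∎$$

## D Proof of the lower bounds

### D.1 Moving the thresholds

Regard the sets $A_j$ as disjoint, and let $u$ assign a displacement to every threshold. Fix a nondegenerate interval in $\ell_i(K)$ and cut it into thirds.

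**Lemma 10.** *Suppose that $a\mapsto a+u(a)$ is strictly increasing on each $A_j$. Suppose also that, for every circuit and every tuple of its thresholds,*
$$\Big|\sum\gamma_ju(a_j)\Big|<\Big|\sum\gamma_ja_j\Big|\quad\text{or}\quad\sum\gamma_ju(a_j)=0 .$$
*If $u$ fixes a threshold of $A_i$ in each outer third and moves one in the middle third by $\tau$, then some admissible encoder has $\mathrm{err}_i(g)\ge|\tau|/2$.*

*Proof.* Consider the moving hyperplanes $\{\ell_j=a+tu(a)\}$ for $t\in[0,1]$. Those through a given $(t,z)$ come from distinct families. If they include a circuit, then $\sum\gamma_j(a_j+tu(a_j))=0$, which forces $\sum\gamma_ju(a_j)=0$. Circuits generate all linear relations, so the equations $\ell_j(v)=u(a_j)$ for these hyperplanes have a solution $v$.

Near $(t,z)$, the constant field $v$ has the right normal velocity on every moving hyperplane. Only finitely many vectors $v$ are needed. A partition of unity thus gives a bounded smooth time-dependent field with the right normal velocities everywhere. Its time-one flow $h$ maps each $\{\ell_j=a\}$ onto $\{\ell_j=a+u(a)\}$. So $g=h\circ f^{-1}$ is admissible, with $\ell'_j=\ell_j$.

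Suppose $L$ has error $\delta$ on $K\cap G_i$. Then $|L(x)-x|\le\delta$ at the two fixed thresholds, hence between them. For the moved threshold $a$, this gives $|L(a+\tau)-(a+\tau)|\le\delta$. Also $|L(a+\tau)-a|\le\delta$, so $|\tau|\le2\delta$. ∎

**Proof of Theorem 4(b).** No circuit contains $i$. Move $A_i$ by a fixed increasing homeomorphism that is the identity outside the middle third but not inside it. Leave the other families fixed and apply Lemma 10. ∎

**Proof of Theorem 5(b).** Over all circuits containing $i$, the expected number of tuples with $|\sum\gamma_ja_j|\le n^{-r}/\sqrt{\log n}$ is $o(n)$. The expected number of pairs in $A_i$ at distance at most $n^{-2}$ is $O(1)$. So w.h.p. some threshold in the middle third belongs to no such tuple or pair. Move it alone by $2n^{-r}/\log n$ and apply Lemma 10. ∎

### D.2 Proof of Theorem 5(c)

**Overview.** We push one threshold. Wherever the push endangers the sign of a tuple, the other $d$ members share the opposite displacement equally, and the process repeats. We must show that few of these cascades reach the same threshold.

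Rescale the forms so that $\sum_j\ell_j=0$; this changes only constants. A *tuple* $e$ consists of one threshold from each of the $d+1$ families, and $\sigma(e)$ is their sum. For a large constant $B$, set
$$H=\big\lfloor\sqrt{2\log_dn}-B\log\log n\big\rfloor,\qquad \epsilon_j=d^{H-j}n^{-d},$$
$$N=d^{H^2/2},\qquad\Xi=(\log n)^H,\qquad M=\lceil\log n\rceil .$$
For large $n$ we have $d^H\le\Xi=n^{o(1)}$ and $n^{1-o(1)}\le N\le n\,\Xi^{-B/3}$. The constants $C$ in Steps 1–3 do not depend on $B$. We choose $B$ so that $N\Xi^C\le n/\Xi$ for all of them.

**Step 1: walks.** A *walk* of length $l\in\{0,\dots,3H\}$ with *root* $v_0$ is a sequence $v_0,e_1,v_1,\dots,e_l,v_l$ such that:

- $v_{j-1}$ and $v_j$ are distinct members of the tuple $e_j$;
- consecutive tuples differ;
- $|\sigma(e_j)|\le\epsilon_j$.

By Lemma 8, w.h.p. each threshold lies in at most $C(1+d^{H-j})\log^dn$ tuples with $|\sigma|\le\epsilon_j$. So at most $N\Xi^C$ walks start or end at any given threshold.

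We will use one more estimate. Fix a pattern of $p$ distinct thresholds and $q$ tuples with linearly independent incidence vectors. The expected number of its occurrences in which the tuples have $|\sigma|\le\epsilon^{(1)},\dots,\epsilon^{(q)}$ is at most
$$(Cn)^p\prod_{l=1}^q2\epsilon^{(l)}.\tag{7}$$
Indeed, the expectation is at most $(Cn)^p$ times the volume of the admissible positions. The integer incidence matrix has a $q\times q$ minor of absolute value at least one, and we integrate first over the corresponding variables.

**Step 2: discarding degenerate configurations.** Call a threshold *exceptional* in either of two cases:

- it is within $\epsilon_0$ of another threshold of its family;
- it occurs in a minimal linearly dependent set of at most $\log^2n$ distinct tuples, all with $|\sigma|\le\epsilon_0$.

The expected number in the first case is at most $Cn^2\epsilon_0\le C\Xi$.

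Consider a minimal dependent set of $q$ tuples. Incidence vectors all have the same coordinate sum, and no three vertices of a cube are collinear, so $q\ge4$. Each threshold involved occurs at least twice, so $p\le(d+1)q/2$. Any $q-1$ of the tuples are independent, and there are at most $q^{(d+1)q}$ patterns. By (7), the expected number of such sets is at most
$$\Xi^{Cq}n^{(d+1)q/2-d(q-1)}\le\Xi^{Cq}n^{2-q/2}.$$
Summing over $q\ge4$ and using Markov's inequality, w.h.p. at most $\Xi^C$ thresholds are exceptional.

Discard every root from which some walk ends at an exceptional threshold. This removes at most $N\Xi^C=o(n)$ roots. Every member of a tuple of a walk is itself the end of a walk from the same root. Since $3HM\le\log^2n$, the distinct tuples of any $M$ walks from a remaining root are linearly independent.

**Step 3: few walks share an endpoint.** Take $s\le M$ walks with a common root. Form the bipartite incidence graph of their $q$ distinct tuples and all $p$ thresholds involved, including the root. It is connected, with cycle rank $\chi=dq-p+1$.

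A pattern records the lengths of the walks, the family of each $v_j$, and which positions hold the same threshold. There are at most $\Xi^{Cs}$ patterns. Give each distinct tuple the tolerance $\epsilon_j$ of its first occurrence. The factors $d^{H-j}$ contributed by one walk multiply to at most $N$. By (7), the expected number of such collections, with independent tuples and cycle rank at least $\chi$, is at most
$$n^{1-\chi}(N\Xi^C)^s\le n^{1+s-\chi}\,\Xi^{-s}.$$
This is $o(n)$ for $(s,\chi)=(1,1)$, $(2,2)$ and $(M,M-1)$.

A walk of cycle rank zero is a non-backtracking walk in a tree, hence a simple path. The expected number of these with length $3H$ and independent tuples is at most $n\Xi^C\prod_{j=1}^{3H}d^{H-j}\le n\Xi^CN^{-3}=o(n)$.

The middle third contains at least $cn$ thresholds of $A_i$ w.h.p. So w.h.p. it contains a remaining root $v_0$ such that:

1. every walk from $v_0$ is a simple path of length less than $3H$;
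2. any two walks from $v_0$ have cycle rank at most $1$;
3. any $M$ walks from $v_0$ have cycle rank at most $M-2$.

We claim that at most $R=12HM$ walks from $v_0$ end at any threshold $v$. By property 1, only the trivial walk ends at $v_0$, so let $v\ne v_0$.

Choose walks to $v$ successively, each using an incidence edge that the earlier ones do not use. Each choice after the first raises the cycle rank of the union of the paths. By property 3, the process stops before $M$ choices. So all walks to $v$ together use at most $6HM$ edges.

Two walks to $v$ through a common node cannot differ both before and after that node. If they did, the symmetric differences of their initial parts and of their final parts would be nonzero cycles modulo $2$. These cycles would be distinct, because their sum is the symmetric difference of two distinct simple paths. That contradicts property 2.

It follows that at each node, either all walks to $v$ through it have the same initial part, or all have the same final part. The first alternative holds at $v_0$ and the second at $v$. Every walk therefore has an edge leading from a node of the first kind to a node of the second kind. This directed edge determines the walk, which proves the claim.

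**Step 4: the displacement.** Put $\tau=\epsilon_0/(2d(d+1)R)$ and
$$u(v)=\tau\sum_{\text{walks from }v_0\text{ to }v}(-1/d)^{\text{length}} .$$
Then $u(v_0)=\tau$ and $|u|\le R\tau\le\epsilon_0/12$. No exceptional threshold moves, so the order within each family is preserved. At most $N\Xi^C=o(n)$ thresholds move, so each outer third contains a fixed one.

Now fix a tuple $e$. The sum $\sum_{v\in e}u(v)$ runs over at most $(d+1)R$ walks. Consider one of length $l$ whose last tuple, if it has one, is not $e$. If $|\sigma(e)|\le\epsilon_{l+1}$, it has exactly $d$ extensions through $e$, and their terms cancel its term. Every walk with last tuple $e$ is such an extension in exactly one way.

Each surviving term thus has $\epsilon_{l+1}<|\sigma(e)|$, and its absolute value is $\tau d^{-l}=\tau d\,\epsilon_{l+1}/\epsilon_0$. Hence
$$\Big|\sum_{v\in e}u(v)\Big|\le\frac{d(d+1)R\,\tau}{\epsilon_0}\,|\sigma(e)|=\frac{|\sigma(e)|}{2}.$$
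Lemma 10 gives an admissible encoder with
$$\mathrm{err}_i(g)\ge\frac\tau2\ge\frac{d^Hn^{-d}}{\log^2n}\ge\omega_d(n)\,(\log n)^{-B\log d-3}.\qquad∎$$
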